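\documentclass[11pt, a4paper, oneside]{article}

\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\xlp}{x^{\mathrm{LP}}}
\newcommand{\pos}[1]{[#1]_+}
\DeclareMathOperator{\mon}{mon}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{An Exact Criterion for Fast Max-Product Belief Propagation Formulations of Linear Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-product belief propagation (BP) is known to solve several linear programs (LPs) of combinatorial optimization once a suitable graphical model has been designed. We determine how far such designs can go. Consider a rational polytope in the unit cube that contains a $0/1$ point and has vertices of polynomial encoding length. A formulation is a graphical model for its $0/1$ points whose factor graph is independent of the objective and whose auxiliary variables have weight zero. We ask that synchronous BP, started from uniform messages, identify the variables that equal $0$ in all optimal solutions and those that equal $1$ in all of them, for every real objective without zero entries.

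We prove that polynomial size and polynomially many iterations can be achieved if and only if this task has polynomial-size Boolean circuits and polynomial-size \emph{monotone} circuits separate the LP-infeasible partial assignments from those with a feasible $0/1$ extension. The first condition alone suffices if we allow $\log_3(w_{\max}/w_{\min})$ more iterations, where $w_{\max}$ and $w_{\min}$ are the extreme absolute values of the weights. Neither bound depends on the optimality gap. In particular, packing LPs, covering LPs and maximum weight matching in general graphs have polynomial-size formulations with weight-independent polynomial convergence time. For bipartite perfect matching and the subtour LP of the traveling salesman problem, logarithmic dependence on the weights is both achievable and unavoidable at polynomial size.
\end{abstract}

\section{Introduction}

Max-product belief propagation (BP) estimates a most likely assignment of a graphical model (GM) by passing messages along the edges of its factor graph. It is exact on trees. On graphs with cycles it may oscillate or settle on a wrong answer, and two factorizations of one distribution can behave very differently. Choosing the factorization is therefore a part of algorithm design.

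A long line of work has found good choices for particular problems, including matching \cite{BSS,SMW}, perfect $b$-matching \cite{BBCZ}, matching with disjoint odd cycle constraints \cite{SGC}, shortest path \cite{RT} and network flow \cite{GSW}. Park and Shin \cite{PS} gave a common criterion for these results. It requires that the associated linear program (LP) have a unique and integral optimum (\emph{C1}), that each variable belong to at most two factors (\emph{C2}), and that the factors have an exchange property (\emph{C3}). They proposed it as a guide for designing a GM for a given LP, if necessary with new variables. This leaves two questions. First, which LPs admit a successful design at all? The natural GM can fail even when the LP is tight \cite{SSW}. Second, how fast can a design be? The iteration bound of \cite{PS} grows linearly in $w_{\max}/\rho$, where $\rho$ measures the optimality gap, and the usual GM for the assignment problem does require time inversely proportional to the gap \cite{Hol}.

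Other work extends the reach of message passing by changing the algorithm, through convexification or annealing \cite{WYM,GSC}, adaptive scheduling and damping \cite{TGZF}, or a sequence of runs on changing graphs \cite{APCS}. We leave the algorithm untouched and answer both questions, up to polynomial factors, for synchronous BP with the standard initialization.

\subsection{Contribution}

We use a strict notion of design. The factor graph is fixed before the weights are known. The original variables keep their weights, and every new variable has weight zero. All remaining factors are hard constraints, whose solutions project onto the $0/1$ points of the LP. For every real weight vector without zero entries, BP must output $0$ or $1$ at the variables that have this value in all optimal solutions, and a tie at the others. If the optimum is unique and integral, this means finding it.

Theorem \ref{thm:main} gives necessary and sufficient conditions for such a design. Polynomial size and
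\[
\mbox{polynomial}+\log_3 (w_{\max}/w_{\min})
\]
iterations are possible exactly when the required output can be computed by polynomial-size Boolean circuits. This covers every explicitly given rational LP in the unit cube that has a feasible $0/1$ point, with no assumption like \emph{C1}--\emph{C3}. The logarithmic term can be removed exactly when, in addition, infeasible partial assignments can be detected by polynomial-size monotone circuits. Theorem \ref{thm:lower} shows that otherwise a logarithmic dependence is forced.

The monotone condition holds for matching and fails for perfect matching. Park and Shin suspected that the second problem is the harder one when they compared the two BP analyses. For the designs considered here the difference is provable: weight-independent convergence is possible at polynomial size for matching in all graphs, while it requires size $2^{m^{\Omega(1)}}$ for perfect matching in $K_{m,m}$.

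The main technical step is to make BP evaluate a circuit on its own messages. Messages travel in both directions, so a gate that subtracts normally corrupts its inputs. We absorb the backward messages exactly, using a bias that at least triples in each iteration. No constant weights are available to start this bias. It must be produced from a conflict among the given weights, and this is where monotone circuits enter.

Two ingredients have close precedents. Exact simulation of efficient optimization by circuits with maximum, addition and subtraction gates was studied in \cite{HS,HL}. It was recently achieved for assignment and general matching in \cite{VEF}, as a consequence of a general construction of virtual extended formulations. Lemma \ref{lem:sign} is a statement of this kind, and we claim no novelty for it. We prove the variant that we need using the decomposition of Frank and Tardos \cite{FT}. Our lower bound builds on the link between BP and arc consistency \cite{DM}, and on the equivalence between constraint propagation and monotone circuits due to Bessiere et al.\ \cite{BKNW}.

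Our GMs are large polynomial constructions meant to settle what is possible. They rely on the standard initialization and exact synchronous updates, so they do not replace the analysis of the natural GMs in \cite{PS}.

\subsection{Organization}
Section \ref{sec:pre} fixes the notation. Section \ref{sec:main} states the criterion and the lower bound, and Section \ref{sec:app} applies them. The two theorems are proved in Sections \ref{sec:pfmain} and \ref{sec:pflower}.

\section{Preliminaries}\label{sec:pre}

\subsection{Graphical Model}

We consider GMs on binary variables $z=[z_j]$ of the form
\begin{equation}\label{eq:gm}
\Pr[Z=z]~\propto~\prod_j e^{-w_jz_j}\prod_{\alpha\in F}\psi_\alpha(z_\alpha).
\end{equation}
Here $F$ is a family of sets of variables, and $\psi_\alpha$ is the indicator function of a relation $R_\alpha\subset\{0,1\}^\alpha$. An assignment is \emph{feasible} if it satisfies all these relations. We write $F_j=\{\alpha\in F:j\in\alpha\}$. A \emph{literal} is a variable $z_j$ or its negation $\neg z_j$.

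We allow two kinds of factors. A \emph{table} lists $R_\alpha$ explicitly and has size $|\alpha||R_\alpha|$. A \emph{cardinality factor} chooses a literal of each variable in $\alpha$ and requires the number of true literals to lie in a given interval; it has size $|\alpha|$. These are the factors of \cite[Lemma 3]{PS}, and they include \emph{clauses}, i.e., disjunctions of literals. The \emph{size} of the GM is its number of variables plus the total size of its factors.

\subsection{Max-Product Belief Propagation}

BP starts from $m^0_{\alpha\to j}\equiv1$ and computes, for $c\in\{0,1\}$ and $t\ge0$,
\begin{align*}
m^t_{j\to\alpha}(c)&=e^{-w_jc}\prod_{\beta\in F_j\setminus\alpha}m^t_{\beta\to j}(c),\\
m^{t+1}_{\alpha\to j}(c)&=\max_{z_\alpha:z_j=c}\psi_\alpha(z_\alpha)\prod_{k\in\alpha\setminus j}m^t_{k\to\alpha}(z_k).
\end{align*}
The belief is $b^t_j(c)=e^{-w_jc}\prod_{\alpha\in F_j}m^t_{\alpha\to j}(c)$. The \emph{estimate} of $z_j$ at time $t$ is the value with the larger belief, or `?' if the beliefs are equal.

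\subsection{Circuits}

Boolean circuits have binary AND and OR gates and NOT gates. They are \emph{monotone} if they have no NOT gates. A \emph{$(\max,+,-)$-circuit} has real inputs, no constants, and binary gates for these three operations. It can also compute minima and the positive part $\pos{u}=\max(u,0)$. The size of a circuit is its number of gates.

\section{Exact Criterion for Belief Propagation Formulations}\label{sec:main}

\subsection{Necessary and Sufficient Conditions}

Let $\cP\subset[0,1]^n$ be a rational polytope with $\cX:=\cP\cap\{0,1\}^n\neq\emptyset$, and consider
\begin{equation}\label{eq:lp}
\mbox{minimize}\quad w\cdot x\qquad\mbox{subject to}\quad x\in\cP.
\end{equation}
Let $\Delta$ be an integer such that the coordinates of each vertex of $\cP$ have a common denominator at most $\Delta$. Define $\xlp(w)\in\{0,1,?\}^n$ by
\[
\xlp_i(w)=\begin{cases}
1&\mbox{if $x_i=1$ in every optimal solution of \eqref{eq:lp}},\\
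0&\mbox{if $x_i=0$ in every optimal solution of \eqref{eq:lp}},\\
?&\mbox{otherwise.}
\end{cases}
\]
We call $w\in\mathbb R^n$ \emph{admissible} if it has no zero entry, and then put
\[
w_{\max}=\max_i|w_i|,\qquad w_{\min}=\min_i|w_i|,\qquad\kappa(w)=w_{\max}/w_{\min}.
\]

A \emph{formulation} of $\cP$ is a collection of factors on $x_1,\dots,x_n$ and on auxiliary variables such that the projection of its feasible assignments to $x$ is $\cX$. Each $w\in\mathbb R^n$ turns it into a GM \eqref{eq:gm}, in which $x_i$ has weight $w_i$ and the auxiliary variables have weight zero. We say that BP \emph{converges in $T$ iterations} if its estimate of $x$ equals $\xlp(w)$ at all times $t\ge T$.

A point $x\in\cP$ satisfies the literal $x_i$ if $x_i=1$, and the literal $\neg x_i$ if $x_i=0$. Consider monotone circuits with $2n$ inputs, one per literal, so that an input is a set of literals. Such a circuit is a \emph{complete detector} if it rejects every set that is satisfied by some point of $\cX$, and accepts every set that is satisfied by no point of $\cP$. Let $\mon(\cP)$ be the minimum size of a complete detector.

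We consider families of polytopes in which each member has a size parameter $N\ge n+\log_2\Delta$. All polynomials below depend only on the family.

\begin{theorem}\label{thm:main}
For a family of polytopes as above, consider the following conditions:
\begin{itemize}
\item[A1.] For each $k$, a Boolean circuit of size $\mathrm{poly}(N,k)$ computes $\xlp(w)$ for all vectors $w$ of $k$-bit integers.
\item[A2.] $\mon(\cP)\le\mathrm{poly}(N)$.
\end{itemize}
Then the following hold.
\begin{itemize}
\item[(a)] There are formulations of size $\mathrm{poly}(N)$ on which BP converges in $\mathrm{poly}(N)+\log_3\kappa(w)$ iterations for every admissible real $w$ if and only if A1 holds.
\item[(b)] There are formulations of size $\mathrm{poly}(N)$ on which BP converges in $\mathrm{poly}(N)$ iterations for every admissible real $w$ if and only if A1 and A2 hold.
\end{itemize}
In both cases the formulations can be chosen to consist of clauses with at most five literals, with exactly one feasible extension of each $x\in\cX$.
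\end{theorem}

The necessity of \emph{A2} has the following quantitative form.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Suppose a formulation of $\cP$ has size $s\ge2$ and $c_0s^4<\mon(\cP)$. Then for every $\kappa\ge4$ there is an admissible $w$ with $\kappa(w)\le\kappa$ such that LP \eqref{eq:lp} has a unique optimum and the BP estimate differs from $\xlp(w)$ at every time
\[
t<\log_s(\kappa/4)-1.
\]
There is also a vector $w\in\{0,\pm1\}^n$ for which the estimate differs from $\xlp(w)$ at all times.
\end{theorem}

\subsection{Remarks on Theorem \ref{thm:main}}

Since feasible extensions are unique, our formulations define exactly the distribution on $\cX$ proportional to $e^{-w\cdot x}$. Only its factorization is new. They are constructed in deterministic polynomial time from the circuits in \emph{A1} and \emph{A2}. Their factors satisfy \emph{C3} by \cite[Lemma 3]{PS}, but they violate \emph{C2}.

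Convergence refers to the estimates of the original variables. Some auxiliary log-messages in our construction grow geometrically forever. The last statement of Theorem \ref{thm:lower}, together with Section \ref{sec:pm}, shows that admissibility cannot be dropped from part (a).

Condition \emph{A1} holds whenever LP \eqref{eq:lp} is solvable in polynomial time for integer weights. Indeed, $2n$ calls to the solver determine $\xlp(w)$ by the next lemma. Here $\mathbf 1$ is the all-ones vector and $\mathbf 1_i$ is the $i$-th unit vector.

\begin{lemma}\label{lem:perturb}
Let $w\in\mathbb Z^n$, $M=2n\Delta^2$ and $w^{i,\pm}=M^2w\pm M\mathbf 1_i+\mathbf 1$. These vectors are admissible. Every optimal solution for $w^{i,+}$ (respectively, $w^{i,-}$) is optimal for $w$ and, subject to this, minimizes (respectively, maximizes) $x_i$.
\end{lemma}
\begin{proof}
All entries are congruent to $1$ modulo $M\ge2$, so they are nonzero. For vertices $x,x'$, each of $|w\cdot(x-x')|$ and $|x_i-x_i'|$ is either zero or at least $\Delta^{-2}$. Also $|x_i-x'_i|\le1$ and $|\mathbf 1\cdot(x-x')|\le n$. Since $M^2/\Delta^2>M+n$ and $M/\Delta^2>n$, the objective $w^{i,\pm}$ orders the vertices first by $w\cdot x$ and then by $\pm x_i$. Every optimal solution is a convex combination of optimal vertices, and the lemma follows.
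\end{proof}

\section{Applications of Theorems \ref{thm:main} and \ref{thm:lower}}\label{sec:app}

Condition \emph{A1} holds in all four examples below. Condition \emph{A2} holds in the first two and fails in the last two.

\subsection{Example I: Packing and Covering}

Let $\cP=\{x\in[0,1]^n:Ax\ge b\}$ for an explicitly given rational system with a $0/1$ solution. By Cramer's rule, $\log\Delta$ is polynomial in its encoding length, and \emph{A1} holds because LP is solvable in polynomial time \cite{GLS}.

Suppose that $A\ge0$. A set of literals containing no complementary pair is satisfied by a point of $\cP$ if and only if setting all unmentioned variables to $1$ gives a point of $\cX$. This fails exactly when, for some row $j$, the sum of $A_{ji}$ over the literals $\neg x_i$ in the set exceeds $\sum_iA_{ji}-b_j$. Threshold functions with nonnegative weights have polynomial-size monotone circuits \cite{BW}, and complementary pairs are detected with $O(n)$ gates. Hence \emph{A2} holds. The packing case $A\le0$ is symmetric.

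\begin{corollary}
Every explicit rational LP in $[0,1]^n$ with a feasible $0/1$ point has a polynomial-size formulation on which BP converges in $\mathrm{poly}(N)+\log_3\kappa(w)$ iterations for all admissible $w$. For packing and covering LPs, $\mathrm{poly}(N)$ iterations suffice.
\end{corollary}

This includes the vertex cover LP, of which only the dual is treated by BP in \cite{PS}. Its vertices are half-integral \cite{Sch}. If the optimum is unique, it is therefore obtained by reading `?' as $1/2$.

\subsection{Example II: Maximum Weight Matching and Edge Cover}

Let $\cP$ be the convex hull of the matchings of a graph $G=(V,E)$, so that all blossom constraints are present and $\Delta=1$. Edmonds' algorithm gives \emph{A1} \cite{Sch}. A set of literals is unsatisfiable exactly when it contains a complementary pair or requires two edges with a common endpoint. This gives \emph{A2}. Minimum weight edge cover is also solvable in polynomial time \cite{Sch}, and there the obstructions are a complementary pair and a vertex all of whose edges are forbidden.

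\begin{corollary}\label{cor:matching}
The matching polytope of every graph has a formulation of size $\mathrm{poly}(|E|)$ on which BP converges in $\mathrm{poly}(|E|)$ iterations for all admissible real weights. The same holds for the edge cover polytope of every graph without isolated vertices.
\end{corollary}

The matching polytope of the complete graph has exponential extension complexity \cite{Rot}. Thus the correctness of BP in Corollary \ref{cor:matching} cannot come from the tightness of a small LP relaxation.

\subsection{Example III: Perfect Matching}\label{sec:pm}

Let $\cP$ be the perfect matching polytope of $K_{m,m}$. In a complete detector, set the inputs of all positive literals to zero. The resulting circuit accepts a set of forbidden edges exactly when the remaining graph has no perfect matching. Exchanging AND with OR, and $0$ with $1$, gives a monotone circuit that decides whether a subgraph of $K_{m,m}$ has a perfect matching. Cavalar et al.\ \cite[Theorem 1]{CGRSS}, improving on Razborov \cite{Raz}, proved that such circuits have size at least $2^{m^{1/3-o(1)}}$.

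\begin{corollary}\label{cor:pm}
The perfect matching polytope of $K_{m,m}$ has a polynomial-size formulation on which BP converges in $\mathrm{poly}(m)+\log_3\kappa(w)$ iterations for all admissible $w$. Conversely, fix $\gamma<1/3$ and let $m$ be large. For every formulation of size $s\le2^{m^\gamma}$ and every $\kappa\ge4$, BP needs at least $\log_s(\kappa/4)-1$ iterations on some admissible $w$ with $\kappa(w)\le\kappa$ and a unique optimum.
\end{corollary}

The lower bound concerns BP on the weights as given. It does not apply after weight-dependent preprocessing, such as adding $2w_{\max}$ to every weight.

\subsection{Example IV: Traveling Salesman}

The LP considered for this problem in \cite{PS} has only degree constraints. Our result applies to the full subtour LP on a complete graph $(V,E)$ with $|V|\ge3$:
\begin{equation}\label{lp:tsp}
\begin{split}
&\mbox{minimize}\qquad w\cdot x\\
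&\mbox{subject to}\qquad\sum_{e\in\delta(v)}x_e=2\quad(v\in V),\qquad\sum_{e\in\delta(S)}x_e\ge2\quad(\emptyset\ne S\subsetneq V),\\
&\hphantom{\mbox{subject to}}\qquad x\in[0,1]^E.
\end{split}
\end{equation}
Here $\delta(S)$ is the set of edges leaving $S$, and $\cX$ is the set of Hamiltonian cycles. We may take $\Delta=|E|!$, and the ellipsoid method gives \emph{A1} \cite{GLS}.

\begin{corollary}
LP \eqref{lp:tsp} has a polynomial-size formulation on which BP converges in $\mathrm{poly}(|V|)+\log_3\kappa(w)$ iterations for all admissible $w$. In particular, BP then finds the optimal tour whenever the LP optimum is unique and integral. For $|V|=4m$, the lower bound of Corollary \ref{cor:pm} holds as well.
\end{corollary}
\begin{proof}
Only the lower bound remains. Name the vertices $u_i,u_i',v_i,v_i'$ for $i\le m$, and let $H$ be a bipartite graph between $\{u_i\}$ and $\{v_j\}$. Require all edges $u_iu_i'$ and $v_jv_j'$, leave the edges of $H$ and all edges $u_i'v_j'$ free, and forbid the rest. A perfect matching of $H$ gives $m$ disjoint paths $u_i'u_iv_jv_j'$, which free edges join into a tour. Conversely, a feasible point of \eqref{lp:tsp} satisfying these literals restricts to a fractional perfect matching of $H$, so $H$ has a perfect matching. As in Section \ref{sec:pm}, we get $\mon(\cP)\ge2^{m^{1/3-o(1)}}$, and Theorem \ref{thm:lower} applies.
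\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pfmain}

Put $a=-w$, so that the LP maximizes $a\cdot x$. Let $\chi_i(a)$ be $1$, $-1$ or $0$ according as $\xlp_i(-a)$ is $1$, $0$ or `?'. A \emph{sign circuit} is a $(\max,+,-)$-circuit computing a map $g:\mathbb R^n\to\mathbb R^n$ with
\[
\sgn g_i(a)=\chi_i(a)\qquad\mbox{for all $i$ and all $a\ne0$}.
\]
A \emph{detector} is a monotone circuit on the $2n$ literals that, for each $x\in\{0,1\}^n$, accepts the set of literals true in $x$ if and only if $x\notin\cX$. Every complete detector is a detector. The proof rests on two lemmas.

\begin{lemma}\label{lem:bp}
Suppose a sign circuit and a detector are given, and let $s_0$ be $n$ plus their total size. In time $\mathrm{poly}(s_0)$ one can construct a formulation on which BP converges in
\[
O(s_0)+\log_3\big(2n\Delta\,\kappa(w)\big)
\]
iterations for every admissible $w$. It consists of clauses with at most five literals, and each $x\in\cX$ has exactly one feasible extension. If the detector is complete, then $\kappa(w)$ can be replaced by $1$.
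\end{lemma}

\begin{lemma}\label{lem:sign}
Under Condition A1 there is a sign circuit of size $\mathrm{poly}(N)$.
\end{lemma}

They are proved in Sections \ref{sec:pfbp} and \ref{sec:pfsign}. Assume \emph{A1}. A point $x\in\{0,1\}^n$ lies in $\cX$ exactly when $\xlp(\mathbf 1-2x)=x$, so non-membership in $\cX$ has a polynomial-size Boolean circuit. Moving its negations to the inputs by De Morgan's laws gives a detector. The two lemmas now give the formulations in (a). Under \emph{A2} we use a complete detector instead and obtain those in (b).

Conversely, suppose formulations as in (a) or (b) exist. If $w$ is an admissible vector of $k$-bit integers, then $\kappa(w)\le2^k$, so $\mathrm{poly}(N,k)$ iterations of BP compute $\xlp(w)$. During these iterations the logarithms of the messages are $-\infty$ or integers with polynomially many bits. Each update takes polynomial time, by enumeration for a table and by sorting for a cardinality factor. This yields polynomial-size circuits for admissible integer weights. For general integer weights, Lemma \ref{lem:perturb} gives
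\[
\xlp_i(w)=1\iff\xlp_i(w^{i,+})=1,\qquad\xlp_i(w)=0\iff\xlp_i(w^{i,-})=0.
\]
Hence \emph{A1} holds. Finally, if a formulation of size $s\ge2$ has a weight-independent convergence time, then Theorem \ref{thm:lower} with $\kappa\to\infty$ shows that $\mon(\cP)\le c_0s^4$. This gives \emph{A2} in case (b) and proves Theorem \ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:bp}}\label{sec:pfbp}

\paragraph{Messages of clauses.}
All our clauses have at least two variables, so all messages are positive. Define the \emph{field} of a variable $y$ and its \emph{cavity field} toward a factor $\alpha$ by
\[
h_y(t)=\log\frac{b_y^t(1)}{b_y^t(0)},\qquad h_{y\to\alpha}(t)=h_y(t)-\log\frac{m^t_{\alpha\to y}(1)}{m^t_{\alpha\to y}(0)}.
\]
For the literal $\neg y$ both quantities change sign. The field is $a_y$ plus one contribution from each incident factor, where $a_y=0$ for auxiliary $y$. Its sign determines the estimate.

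We write clauses as \emph{rules} $\ell_1\wedge\dots\wedge\ell_k\to\ell$, with premises $\ell_1,\dots,\ell_k$ and head $\ell$. Let $c_1,\dots,c_k,c$ be the cavity fields of these literals toward the rule at time $t$. The rule excludes a single assignment, and the cheapest way to avoid it is to change one literal. Hence at time $t+1$ the rule
\begin{align}
&\mbox{adds the \emph{push}}~~\min_j\pos{c_j}~~\mbox{to the field of $\ell$, and}\label{eq:push}\\
&\mbox{subtracts the \emph{recoil}}~~\min\Big(\pos{-c},\ \min_{j\ne i}\pos{c_j}\Big)~~\mbox{from the field of $\ell_i$.}\label{eq:recoil}
\end{align}
An empty minimum is $+\infty$. At time $0$ all pushes and recoils are zero. Note that $c\ge0$ makes all recoils of the rule vanish.

\paragraph{A layered network.}
Consider the following map of nonnegative vectors $e,e',f,f'\in\mathbb R^n$:
\[
\Phi(e,e',f,f')=g(r)-r,\qquad\mbox{where }r=(e-e')-(f-f').
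\]
We compute it by \emph{units} arranged in layers $0,\dots,D$. Layer $0$ consists of the $4n$ inputs. Each unit $y$ in a later layer has two sets $I_y,J_y$, each containing at most two units of the preceding layer. Its value is $\sum_{u\in I_y}\pos{u}-\sum_{u\in J_y}\pos{u}$.

To build the network, keep in every layer after the inputs two units of value $u$ and two of value $-u$ for each quantity $u$ computed so far. Exchanging $I_y$ and $J_y$ negates a value, and the identities
\[
u=\pos u-\pos{-u},\qquad u+v=\pos u+\pos v-\pos{-u}-\pos{-v},
\]
together with $\max(u,v)=u+\pos{v-u}$, implement each gate in $O(1)$ layers. Thus $D=O(s_0)$, and there are $O(s_0^2)$ units. We arrange that layer $D$ consists of three units for each $i$, named $x_i,q_i,q_i'$, with values $\Phi_i,\Phi_i,-\Phi_i$.

\paragraph{The formulation.}
Each unit becomes a binary variable. The unit $x_i$ is the original variable, and all other units are auxiliary. The detector is not identically $1$, because $\cX\ne\emptyset$. If it is identically $0$, replace it by $x_1\wedge\neg x_1$. We may thus assume that it has no constants, that the two inputs of each gate are distinct, and that every node leads to the output. Add variables and clauses as follows.
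\begin{itemize}
\item[1.] \emph{Detector.} Introduce a variable $y$ for each node of the detector. Add $\ell\to y$ if the node is the input literal $\ell$. Add $u\wedge v\to y$ if it is the AND of $u,v$, and add $u\to y$ and $v\to y$ if it is their OR. Let $p$ be the output variable, and let $d\ge1$ be the largest number of these rules on a path from $x$ to $p$.
\item[2.] \emph{Source.} Introduce $B_j$ for $j\in\mathbb Z_7$. For each $j$, add $p\to B_j$ and the three rules $B_j\to B_{j+k}$, $k=1,2,3$.
\item[3.] \emph{Delay.} Introduce $W_1,\dots,W_d$ and the chain of rules $B_0\to W_1\to\dots\to W_d$.
\item[4.] \emph{Inputs.} For each $i$, add
\[
x_i\wedge W_d\to e_i,\qquad\neg x_i\wedge W_d\to e_i',\qquad q_i\to f_i,\qquad q_i'\to f_i'.
\]
\item[5.] \emph{Drivers.} For each unit $y$ in layers $1,\dots,D$ and each of the pairs $(I,\ell)=(I_y,y)$ and $(I,\ell)=(J_y,\neg y)$, introduce two new \emph{buffer} variables $U,U'$. Add the \emph{feeding rules} $u\to U$ and $u\to U'$ for all $u\in I\cup\{B_0,B_1\}$, and the \emph{driving rule} $U\wedge U'\to\ell$.
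\item[6.] \emph{Silent clauses.} Introduce $z_1,\dots,z_4$ with the rules $z_1\to z_2\to z_3\to z_4\to z_1$ and $z_1\to\neg z_3$. Add $\Gamma\vee z_1\vee z_2$ for each of the following clauses $\Gamma$:
\begin{itemize}
\item the converses of Step 1, namely $y\to\ell$ for an input, $y\to u$ and $y\to v$ for an AND gate, and $\neg y\vee u\vee v$ for an OR gate;
\item $\neg p$, and $\neg y$ for every source, delay and buffer variable and every auxiliary unit $y$.
\end{itemize}
\end{itemize}
Every clause has at most five literals, and no two clauses have the same set of variables.

The rules on $z_1,\dots,z_4$ force these variables to be zero, so every $\Gamma$ holds in a feasible assignment. The detector variables then take their Boolean values on $x$, and all other auxiliary variables are zero. Since $p=0$, we have $x\in\cX$. Conversely, for $x\in\cX$ this assignment is feasible, because every rule of Steps 2--5 has a false premise. So we have a formulation with unique extensions.

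The clauses of Step 6 have no effect on BP. By \eqref{eq:push} and \eqref{eq:recoil}, a clause contributes to the field of a variable only if all its other variables have nonzero cavity fields. Every clause that contains one of $z_1,\dots,z_4$ contains two of them. By induction, all contributions of these clauses are zero at all times. This is the mechanism of stopping sets in iterative decoding \cite{RU}. We ignore Step 6 from now on.

\paragraph{The dynamics.}
Call the detector, source and delay variables and the units of layer $0$ \emph{relays}. We shall prove that the fields obey, for $t\ge0$,
\begin{align}
h_y(t+1)&=\sum_{\text{rules with head }y}\ \ \min_{\text{premises }\ell}\pos{h_\ell(t)}&&\mbox{for relays},\label{eq:relay}\\
h_y(t+2)&=a_y+\sum_{u\in I_y}\pos{h_u(t)}-\sum_{u\in J_y}\pos{h_u(t)}&&\mbox{for other units}.\label{eq:unit}
\end{align}
The initial values are $h_y(t)=0$ for relays and $t\le0$, and $h_y(t)=a_y$ for the other units and $t\le1$.

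We first study the sequence defined by these recursions. All source variables have a common field $B(t)\ge0$, and $W_d$ has the field $W(t)=B(t-d)$. Since $h_p(t)\ge0$,
\begin{equation}\label{eq:growth}
B(t+1)=3B(t)+h_p(t)\ge3B(t),\qquad W(t+1)\ge3W(t),\qquad W(t)\le B(t).
\end{equation}

\begin{claim}\label{clm:small}
The solution of \eqref{eq:relay}--\eqref{eq:unit} satisfies $|h_y(t)|\le W(t)/3$ for all $t$ and all auxiliary units $y$.
\end{claim}
\begin{proof}
We use induction on time; the initial values are zero. The fields of $e_i,e_i',f_i,f_i'$ at time $t+1$ lie in $[0,W(t)]$, by Step 4 and the inductive bound for $q_i,q_i'$. For an auxiliary unit in a later layer, the sets $I_y,J_y$ contain only auxiliary units, so $|h_y(t+2)|\le2W(t)/3$. Both cases follow from \eqref{eq:growth}.
\end{proof}

\begin{claim}\label{clm:exact}
The BP fields of all relays and units are given by \eqref{eq:relay}--\eqref{eq:unit}, and all rules other than the driving rules have zero recoil at all times.
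\end{claim}
\begin{proof}
Both assertions hold at time $0$. Assume them up to time $t$. Then each premise of a non-driving rule has, toward that rule, a cavity field equal to its field. So the pushes of these rules up to time $t+1$ are the minima in \eqref{eq:relay}.

Consider a driver $(I,\ell)$. At each time $t'\le t$, its buffers receive the same total push
\[
\pi(t')=2B(t'-1)+\sum_{u\in I}\pos{h_u(t'-1)}\le3B(t'-1)\le B(t'),
\]
where we used Claim \ref{clm:small} and \eqref{eq:growth}. Each buffer belongs only to its feeding rules and its driving rule, so $\pi(t')$ is its cavity field toward the latter. By \eqref{eq:push} and \eqref{eq:recoil}, the driving rule at time $t'+1$ has push exactly $\pi(t')$ and recoils at most $\pi(t')$, whatever the field of $\ell$ may be.

Now take the cavity field of a buffer toward one of its feeding rules at time $t$. It contains at least one of the two pushes from $B_0,B_1$, each equal to $B(t-1)$. Its only negative term is a recoil of size at most $\pi(t-1)\le B(t-1)$. It is therefore nonnegative, and the feeding rule has no recoil at time $t+1$.

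Every other non-driving rule has a relay as its head. Relays belong to no driving rule and occur as heads only without negation. So the cavity field of this head at time $t$ is a sum of pushes, and again there is no recoil at time $t+1$.

It follows that at time $t+1$ the field of a relay is the sum of its pushes, which is \eqref{eq:relay}. The field of any other unit $y$ is $a_y$ plus the difference of the values $\pi(t)$ of its two drivers. The terms $2B(t-1)$ cancel, which gives \eqref{eq:unit}.
\end{proof}

Write $h_{x_i}(t)=a_i+o_i(t)$. By \eqref{eq:unit}, the fields of $q_i$ and $q_i'$ are $o_i(t)$ and $-o_i(t)$, so $|o_i(t)|\le W(t)/3$. At time $t+1$, the difference of the fields of $e_i,e_i'$ is the projection of $a_i+o_i(t)$ onto $[-W(t),W(t)]$, and the difference of the fields of $f_i,f_i'$ is $o_i(t)$. Layer $0$ at time $t+1$ therefore represents the vector $r(t)$, where
\begin{equation}\label{eq:r}
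\mbox{$r_i(t)$ is the projection of $a_i$ onto }[-W(t)-o_i(t),\,W(t)-o_i(t)].
\end{equation}
This interval contains $[-W(t)/2,W(t)/2]$. Each layer takes two iterations, so
\begin{equation}\label{eq:output}
h_{x_i}(t+2D+1)=\big(a_i-r_i(t)\big)+g_i(r(t)).
\end{equation}

\paragraph{Correctness.}
Let $\sigma\in\{0,1\}^n$ have $\sigma_i=1$ exactly when $a_i>0$. Maximizing $a\cdot x$ over $\cP$ is the same as minimizing the loss $\sum_i|a_i||x_i-\sigma_i|$. Let $\delta$ be the minimum loss.

\begin{claim}\label{clm:correct}
If $W(t)>2\Delta\delta$, then the estimate at time $t+2D+1$ is $\xlp(w)$.
\end{claim}
\begin{proof}
Let $r=r(t)$ and $J=\{i:r_i\ne a_i\}$. By \eqref{eq:r}, the vector $r$ has the same nonzero signs as $a$, and $\Delta\delta<|r_i|<|a_i|$ for $i\in J$. If a vertex has $x_i\ne\sigma_i$ for some $i\in J$, then $|x_i-\sigma_i|\ge1/\Delta$, so its loss exceeds $\delta$ under both $a$ and $r$. On all other vertices the two losses agree. Thus $a$ and $r$ have the same optimal vertices, and these agree with $\sigma$ on $J$.

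Consequently $\sgn g_i(r)=\chi_i(r)=\chi_i(a)$. The first term of \eqref{eq:output} is zero for $i\notin J$, and has sign $\sgn a_i=\chi_i(a)$ for $i\in J$. The claim follows.
\end{proof}

It remains to see when the source starts. Suppose first that $\sigma\in\cX$, so that $\sigma$ is the unique optimum. As long as $B$ is zero, so are $W$ and $o$. During this time a detector variable can have a positive field only if its Boolean value on $\sigma$ is $1$. Hence $h_p=0$, and by \eqref{eq:growth} the source stays zero. The estimate is then $\sigma$ at all times.

Suppose now that $\sigma\notin\cX$. For $t\le d$ we have $W(t)=0$, and hence $h_{x_i}(t)=a_i$. So $h_p(d)$ is obtained by evaluating the detector on the values $\pos{a_i}$ for $x_i$ and $\pos{-a_i}$ for $\neg x_i$, with AND read as minimum and OR as sum. By induction over the gates, $h_p(d)\ge\lambda$ whenever $\lambda>0$ and the detector accepts the set of literals of value at least $\lambda$.

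Any detector accepts this set for $\lambda=w_{\min}$, and then $\delta\le nw_{\max}=n\kappa(w)\lambda$. For a complete detector, take instead
\[
\lambda=\min_{x\in\cP}\ \max\{|a_i|:x_i\ne\sigma_i\}.
\]
No point of $\cP$ satisfies all literals of value at least $\lambda$, so the detector accepts this set. A point attaining the minimum shows that $\delta\le n\lambda$.

In both cases, $\delta\le n\kappa'h_p(d)$ and $h_p(d)>0$, where $\kappa'=\kappa(w)$ in general and $\kappa'=1$ for a complete detector. By \eqref{eq:growth}, $W(t)\ge3^{t-2d-1}h_p(d)$ for $t\ge2d+1$. Claim \ref{clm:correct} shows that the estimate is correct at all times larger than
\[
2d+2D+2+\log_3(2n\Delta\kappa').
\]
Since $d,D=O(s_0)$, this proves Lemma \ref{lem:bp}.

\subsection{Proof of Lemma \ref{lem:sign}}\label{sec:pfsign}

We use simultaneous Diophantine approximation \cite{LLL}: given $\xi\in\mathbb Q^n$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $v\in\mathbb Z^n$ and an integer $q$ with $1\le q\le2^{n^2}\varepsilon^{-n}$ and $\|q\xi-v\|_\infty\le\varepsilon$. Put
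\[
K=n\Delta^2,\qquad\varepsilon=\frac1{4K},\qquad Q=2^{n^2}(4K)^n,\qquad L=\lceil\log_2(8KQ)\rceil.
\]
Call $\zeta\in\mathbb Z^n$ \emph{short} if $\|\zeta\|_1\le K$. The difference of two vertices of $\cP$ is a positive multiple of a short vector.

\paragraph{The decomposition.}
Following \cite{FT}, start with $u^1=a\ne0$. In stage $k$, let $S_k=\|u^k\|_\infty$. If $S_k>0$, take $\xi\in2^{-L}\mathbb Z^n$ with
\begin{equation}\label{eq:round}
\|\xi-u^k/S_k\|_\infty\le2^{1-L},
\end{equation}
compute its approximation $(q_k,v^k)$, and put $u^{k+1}=q_ku^k-S_kv^k$. Then
\[
\|q_ku^k/S_k-v^k\|_\infty\le\varepsilon+Q2^{1-L}\le\frac1{2K}.
\]
Hence $\|v^k\|_\infty\le Q$ and $S_{k+1}\le S_k/(2K)$. Moreover, $u_i^k\in\{0,\pm S_k\}$ implies $u_i^{k+1}=0$, since two integers at distance at most $1/2$ are equal. The support thus shrinks in every stage, and the last stage $k^*$ with $S_{k^*}>0$ satisfies $k^*\le n$.

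For short $\zeta$ we have $q_ku^k\cdot\zeta=S_kv^k\cdot\zeta+u^{k+1}\cdot\zeta$, and the last term is at most $S_k/2$ in absolute value. So $a\cdot\zeta$ has the sign of the first nonzero term of $v^1\cdot\zeta,\dots,v^{k^*}\cdot\zeta$, and is zero if there is no such term. Define
\[
c^0=0,\qquad c^k=(KQ+1)c^{k-1}+v^k.
\]
Since $|v^k\cdot\zeta|\le KQ$, the sign of $c^k\cdot\zeta$ is determined in the same way by the first $k$ terms. Therefore the optimal face for $c^k$ contains the optimal face for $a$, with equality for $k=k^*$. This gives $\chi_i(c^k)\in\{0,\chi_i(a)\}$ and $\chi(c^{k^*})=\chi(a)$. The vector
\begin{equation}\label{eq:g}
\sum_{k\le k^*}S_k\,\chi(c^k)
\end{equation}
thus has the sign pattern $\chi(a)$.

\paragraph{Implementation by a circuit.}
We build $n$ stages. In stage $k$, write $S=S_k$ and represent a bit $b$ by the real number $bS$. The gates AND, OR and NOT become minimum, maximum and subtraction from $S$. Bits from earlier stages are converted by taking the minimum with $S$. If $|y|\le S$, then $by=\max(-bS,\min(y,bS))$, and multiplication by a power of two is repeated addition.

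Given the bits of $\xi$, we can therefore simulate the Boolean circuits computing $q_k$, $v^k$, $c^k$ and $\chi(c^k)$, and then form $u^{k+1}$ and $S_k\chi(c^k)$. All these integers have $\mathrm{poly}(N)$ bits, so \emph{A1} gives size $\mathrm{poly}(N)$. A stage with $S_k=0$ outputs only zeros.

To obtain the bits of $\xi$, fix a power of two $\theta\le2^{-L}$ and use
\[
\mathrm{cmp}(y)=\min\big(S,\pos{\theta^{-1}y-S}\big).
\]
This is $0$ for $y\le\theta S$ and $S$ for $y\ge2\theta S$. Say that the comparison \emph{fails} if $\theta S<y<2\theta S$. For coordinate $i$, start with $y_0=u^k_i+S\in[0,2S]$ and compute
\[
b_jS=\mathrm{cmp}(y_j-S),\qquad y_{j+1}=2(y_j-b_jS)\qquad(j=0,\dots,L).
\]
Suppose $S>0$ and no comparison fails. Then the $b_j$ are bits, and $0\le y_j\le(2+2^j\theta)S$ by induction. In particular $y_{L+1}\le4S$. Since $y_0=\sum_{j\le L}2^{-j}b_jS+2^{-L-1}y_{L+1}$, the number $\xi_i=\sum_{j\le L}2^{-j}b_j-1$ satisfies \eqref{eq:round}.

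We have obtained a circuit $g^\theta$ of size $\mathrm{poly}(N,\log(1/\theta))$ that computes a vector of the form \eqref{eq:g} unless a comparison fails.

\paragraph{Removing the failures.}
Put $H=2^{L+1}(2Q)^n$ and $G=(n+1)!\,H^n$. Choose $2n^2+1$ powers of two $\theta\le2^{-L}$, any two of which differ by a factor of at least $2G^2$. This is possible with $\log(1/\theta)\le\mathrm{poly}(N)$.

\begin{claim}\label{clm:scales}
For each $a\ne0$, a comparison fails in at most $n^2$ of the circuits $g^\theta$.
\end{claim}
\begin{proof}
Let $\mathcal V$ be the finite set of nonzero numbers $|\nu\cdot a|$ with $\nu\in\mathbb Z^n$ and $\|\nu\|_1\le H$. It does not depend on $\theta$. Up to the first failure, each $u_i^k$ and $S_k$ is an integer combination of the entries of $a$ whose coefficients have $\ell_1$-norm at most $(2Q)^{k-1}$. Also $y_j-S$ is an integer combination of $u_i^k$ and $S_k$ with coefficients at most $2^j$ in absolute value. The first failure thus gives a ratio of two elements of $\mathcal V$ that lies in $(\theta,2\theta)$.

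There are no $n+1$ elements $\lambda_j=|\nu_j\cdot a|$ of $\mathcal V$ with $\lambda_{j+1}\le\lambda_j/G$ for all $j$. Indeed, by Cramer's rule the vectors $\nu_j$ satisfy a nontrivial integer relation with coefficients at most $n!H^n$ in absolute value. Take its inner product with $a$, and let $j$ be the first index with a nonzero coefficient. That term has absolute value at least $\lambda_j$. The later terms total at most $n\cdot n!H^n\lambda_j/G<\lambda_j$, a contradiction.

By repeatedly choosing the largest uncovered element, we cover $\mathcal V$ with at most $n$ intervals $(\lambda/G,\lambda]$. The ratios of elements of $\mathcal V$ then lie in at most $n^2$ intervals $(\tau/G,\tau G)$. By the spacing of the chosen values, each of these meets $(\theta,2\theta)$ for at most one $\theta$.
\end{proof}

Let $g$ be the coordinatewise median of the $2n^2+1$ circuits $g^\theta$, computed by a sorting network of maxima and minima. By Claim \ref{clm:scales}, a strict majority of the values in coordinate $i$ have sign $\chi_i(a)$, so their median has this sign too. This proves Lemma \ref{lem:sign}.

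\section{Proof of Theorem \ref{thm:lower}}\label{sec:pflower}

Define nonnegative costs $\theta_j(c)=w_jc-\min(w_j,0)$, which vanish for auxiliary variables. Up to additive constants that do not affect the estimates, the negative logarithms of the BP messages satisfy $\mu^0\equiv0$ and
\begin{equation}\label{eq:minsum}
\mu^{t+1}_{\alpha\to j}(c)=\min_{z\in R_\alpha:z_j=c}\ \sum_{k\in\alpha\setminus j}\Big(\theta_k(z_k)+\sum_{\beta\in F_k\setminus\alpha}\mu^t_{\beta\to k}(z_k)\Big).
\end{equation}
The estimate is the value $c$ with the smaller total cost $\theta_j(c)+\sum_{\alpha\in F_j}\mu^t_{\alpha\to j}(c)$.

Given a set $\Lambda$ of literals of $x$, let $\phi_i(c)=1$ if $\Lambda$ contains the literal requiring $x_i=1-c$. Let $\phi_j(c)=0$ in all other cases. Consider the Boolean counterpart of \eqref{eq:minsum}, given by $E^0\equiv0$ and
\begin{equation}\label{eq:boolean}
E^{t+1}_{\alpha\to j}(c)=\bigwedge_{z\in R_\alpha:z_j=c}\ \bigvee_{k\in\alpha\setminus j}\Big(\phi_k(z_k)\vee\bigvee_{\beta\in F_k\setminus\alpha}E^t_{\beta\to k}(z_k)\Big).
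\end{equation}
There are at most $2s$ of these bits and they are nondecreasing in $t$, so they are constant from time $2s$ on. Put
\[
Z^t_i(c)=\phi_i(c)\vee\bigvee_{\alpha\in F_i}E^t_{\alpha\to i}(c),\qquad f(\Lambda)=\bigvee_{i=1}^n\big(Z^{2s}_i(0)\wedge Z^{2s}_i(1)\big).
\]

\begin{claim}\label{clm:monotone}
The function $f$ has a monotone circuit of size at most $c_0s^4$, for an absolute constant $c_0$. It rejects every set of literals that is satisfied by a point of $\cX$.
\end{claim}
\begin{proof}
It suffices for the first assertion to implement one round of \eqref{eq:boolean} with $O(s^3)$ monotone gates. The expressions in parentheses take $O(s^2)$ gates in total. Say that a value of $z_k$ is \emph{excluded} if its expression is true. For tables, we implement the rest of the formula directly.

For a cardinality factor, fixing $z_j=c$ leaves a nonempty integer interval $[l,u]$ for the number of true literals among the other $|\alpha|-1$. The right side of \eqref{eq:boolean} is true exactly when one of these variables has both values excluded, or more than $u$ of the literals have their false value excluded, or more than $|\alpha|-1-l$ have their true value excluded. Counting thresholds have monotone circuits of size $O(|\alpha|^2)$. Summing over $\alpha,j,c$ gives $O(s^3)$ gates.

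If $x\in\cX$ satisfies $\Lambda$, let $z$ be a feasible extension of $x$. Then $\phi_j(z_j)=0$ for all $j$, and induction gives $E^t_{\alpha\to j}(z_j)=0$. Hence $f(\Lambda)=0$.
\end{proof}

Since $c_0s^4<\mon(\cP)$, this circuit is not a complete detector. So there is a set $\Lambda$ with $f(\Lambda)=0$ that is satisfied by no point of $\cP$. It contains no complementary pair, as such a pair would make $f$ true. Thus $\Lambda$ prescribes values $x_i=\sigma_i$ on an index set $J$. For $i\in J$ we have $\phi_i(1-\sigma_i)=1$, and $f(\Lambda)=0$ implies
\begin{equation}\label{eq:alive}
Z_i^t(\sigma_i)=0\qquad\mbox{for all }t.
\end{equation}

Let $M=\kappa/4\ge1$. Choose $w$ with $(1-2\sigma_i)w_i\in(M,2M)$ for $i\in J$ and $w_i\in(1/2,1)$ for $i\notin J$. Then $\kappa(w)\le\kappa$. These conditions define a nonempty open set, so we can also make the LP optimum unique. Now $\theta_j(c)\le1$ whenever $\phi_j(c)=0$. Each sum in \eqref{eq:minsum} has at most $\sum_k|F_k|\le s$ terms, and induction gives
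\begin{equation}\label{eq:bound}
E^t_{\alpha\to j}(c)=0\quad\Longrightarrow\quad\mu^t_{\alpha\to j}(c)\le s^t.
\end{equation}
By \eqref{eq:alive}, the total cost of $\sigma_i$ for $i\in J$ is at most $s^{t+1}$, while that of $1-\sigma_i$ exceeds $M$. For $t<\log_sM-1$, the estimate therefore equals $\sigma_i$ at every $i\in J$. It cannot be $\xlp(w)$, since otherwise every optimal solution would satisfy $\Lambda$.

Finally, take $w_i=1-2\sigma_i$ on $J$ and $w_i=0$ elsewhere. Then \eqref{eq:bound} holds with $0$ in place of $s^t$. For $i\in J$, the total cost of $\sigma_i$ is always $0$ and that of $1-\sigma_i$ is at least $1$. So the estimate is wrong at all times, which proves Theorem \ref{thm:lower}.

\section{Conclusion}

For synchronous max-product BP with uniform initial messages and nonzero weights, we have characterized the LPs in the unit cube, with a feasible $0/1$ point, that admit small and fast formulations. Boolean circuit complexity decides whether convergence with a logarithmic dependence on the range of the weights is possible. Monotone circuit complexity decides whether that dependence can be removed. In neither case does the optimality gap matter. Our construction does not address arbitrary initial messages or asynchronous updates, and it would be useful to find formulations of practical size for specific problems such as matching.

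\end{document}
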